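# Curvature in place of exclusion restrictions: root-*n* mediation analysis with a latent confounder and few mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel mediators carry information about a confounder that they share. They are not valid proxies for it, however, because the treatment may move all of them and all of them may affect the outcome. We determine how many mediators are needed to remove the confounding when the treatment and mediator effects are linear and the confounder acts through unknown analytic functions. The answer depends on the manifold traced out by these functions. If it is curved, the direct and indirect effects can be estimated from $n$ subjects and $k$ mediators at the rate $n^{-1/2+o(1)}$ exactly when $k/\log n\to\infty$, within the range $k=n^{o(1)}$. We construct Wald intervals that are valid once $k$ exceeds a constant multiple of $\log n$, and that have root-$n$ length once $k$ exceeds a power of $\log n$. If the manifold is flat, as in a linear factor model, no estimator attains any polynomial rate with $n^{o(1)}$ mediators. The method needs no external proxy, null mediator, sparsity, error distribution or smoothness of the propensity score.

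**Key words:** Bridge function, Mediation analysis, Minimax rate, Nonlinear factor model, Unmeasured confounding

## 1 Introduction

Mediation analysis splits a treatment effect into a direct part and a part transmitted by intermediate variables. Its standard formulas require that all common causes of the treatment, the mediators and the outcome be recorded [11]. Yuan and Qu [20] proposed to drop this requirement when there are several parallel mediators. They fit a factor model or an autoencoder and adjust for the resulting surrogate confounder. Their identification theory assumes either that the surrogate is consistently determined by the data or that some mediators have no effect on the outcome. This leaves open how accurately the effects can be estimated when every mediator is active, how many mediators that takes, and whether a nonlinear confounding pattern helps or hurts.

The related deconfounder for multiple causes [18] has been criticized because a well-fitting factor model does not by itself identify causal effects [6, 15]. Known remedies add structure. Proximal methods require variables that obey exclusion restrictions [13]. Miao et al. [14] use auxiliary variables or a majority of null treatments. Shuai et al. [16] construct a pseudo proxy in linear structural equations with a fixed number of mediators.

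Rates of convergence are available when a separate, large set of proxies is observed. Feng [9] and Deaner et al. [7] treat nonlinear factor models, and [2, 19] treat mediation with latent factors. These methods estimate each subject's latent position, with an error that decays only as a power of the number of measurements. In panel models with a specified likelihood, approximate functional differencing avoids this step [8], and the bias can decay exponentially in the number of periods [1]. In our problem the likelihood is unknown and no measurement is a valid proxy.

We show that the curvature of the confounding pattern can do the work of the missing exclusion restrictions. The main results are as follows.

1. Under a curvature condition, a polynomial-time estimator has error at most $n^{-1/2+a}+e^{-c_ak}$, for any fixed $a>0$ (Theorem 5.1).
2. A one-step correction is asymptotically normal when $k\ge C\log n$. It is root-$n$ consistent when $k\ge(\log n)^C$ and the effect vectors have bounded norm (Theorem 5.2).
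3. The threshold $\log n$ cannot be lowered. Without curvature, polynomial accuracy requires polynomially many mediators (Theorem 5.3).

Nonlinear confounding therefore reduces the required number of mediators exponentially. To our knowledge these are the first convergence rates and confidence intervals for the nonlinear model of [20].

Several ingredients are borrowed. Janzing et al. [12] proposed to detect a confounder from the curve that it traces in an additive noise model. We also use bridge functions [13], Fourier deconvolution [17], functional differencing [3], balancing weights [21], orthogonal moments with sample splitting [5], and moment-matching lower bounds [4]. The new steps are to align the two treatment arms by curvature and to build instruments from the mediators themselves, both with exponentially small bias and without knowing the manifold or the error laws.

Section 2 states the model and Section 3 explains the idea. Section 4 gives the algorithm, Section 5 the theory, and Section 6 the limitations. All proofs are in the Supplementary Materials that follow.

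## 2 Background and Notation

We observe $n$ independent copies of $(T,M,Y)$, where $T\in\{0,1\}$, $M=(M^{(1)},\dots,M^{(k)})^\top$ and $Y\in\mathbb R$. The confounder $U\in Q=[-1,1]^r$ is unobserved. The potential outcomes are

$$M(t)=\alpha t+G(U)+\varepsilon,\qquad Y(t,m)=\gamma t+\beta^\top m+g(U)+\varepsilon_Y, \tag{1}$$

with $M=M(T)$ and $Y=Y(T,M)$. The functions $G=(g_1,\dots,g_k)^\top$ and $g$ are unknown, as are the laws of $(T,U)$ and of the errors. This is the model of [20] with the linear treatment and mediator effects used in its simulations, and with covariates omitted.

The natural direct, natural indirect and total effects are

$$\zeta=\gamma,\qquad \delta=\alpha^\top\beta,\qquad \tau=\zeta+\delta.$$

The effect through a subset $J$ of mediators is $\delta^{(J)}=\sum_{j\in J}\alpha_j\beta_j$. We write $\theta=(\alpha,\beta,\gamma)$, and $\mu(\theta)$ for any one of these effects.

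Norms are Euclidean or operator norms unless stated otherwise. For a matrix $A$, $A^+$ is the pseudoinverse and $\operatorname{sym}A=(A+A^\top)/2$. For a real set $\mathcal X$, $\mathcal X_\rho$ is its open $\rho$-neighborhood in complex space. For a real trigonometric polynomial $h(s)=\sum_{\xi\in\mathbb Z^q}\hat h(\xi)e^{i\xi\cdot s}$, the degree is the largest $|\xi|$ that occurs, and

$$\|h\|_*=\sum_\xi(1+|\xi|)^2|\hat h(\xi)|.$$

## 3 Methodology

### 3.1 Separating causal effects from confounding by curvature

Let $\Pi(u)$ be the orthogonal projection onto the column space of $\nabla G(u)$. This is the tangent space of the manifold $G(Q)$ at $G(u)$.

Apart from noise, the mediators of control subjects lie on $G(Q)$, and those of treated subjects lie on $G(Q)+\alpha$. Locally, a tangential shift can be explained by a change in the law of $U$. The normal component $\{I-\Pi(u)\}\alpha$ cannot.

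The same geometry applies to the outcome equation. Tangential noise resembles a change in $U$. The normal component $\{I-\Pi(U)\}\varepsilon$ moves the mediators without moving the confounder, so it is an instrument for $M$.

Both sources of information are governed by the average of $I-\Pi(U)$. This matrix is invertible when no direction is tangent to the manifold everywhere.

### 3.2 Bridging the confounder

Adjusting for an estimate of $U$ with error variance of order $1/k$ typically leaves a bias of that order. We instead use *bridges*: functions of the mediators whose conditional mean given $U$ nearly equals a target function of $U$. Analytic targets have bridges with exponentially small error.

The bridges depend on unknown quantities, so they must be learned. We split the mediators into two halves, which are independent given $(T,U)$. A function of one half has nearly zero conditional mean if it is nearly uncorrelated with enough functions of the other half. This can be checked in the sample.

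## 4 Algorithm and Implementation

The algorithm uses a bound $K$ from Section 5 and three tuning constants: a small $c_1$, a large $C_1$ and a small $\kappa$, chosen in that order. Set

$$L=\min(\log n,\ \kappa^{21}k),\qquad \eta=e^{-L/2},\qquad D=\kappa^{-3}L.$$

A trigonometric polynomial is *admissible* if its degree is at most $C_1L$ and $\|h\|_*\le C_1$.

Divide the subjects into three folds of size $n_0=\lfloor n/3\rfloor$, and let $\hat E$ denote the average over the fold in use. Assign each mediator to block $A$ or $B$ by a fair coin. Each step is carried out for both $b\in\{A,B\}$, and $b'$ denotes the other block.

**Algorithm 1.**

1. *(Summaries, fold 1.)* Take the unit eigenvectors of $k^{-1}\hat E\{(1-T)M_bM_b^\top\}$ whose eigenvalues are at least $c_1$. Divide them by $2K\sqrt k$ and use them as the rows of $W_b$. Put $S_b=W_bM_b\in\mathbb R^{q_b}$.

2. *(Alignment, fold 2.)* Consider shifts $a\in n^{-1}\mathbb Z^{q_b}$ with $|a|\le1$, and weights $w_b=T-(1-T)\omega(S_{b'})$, where $\omega$ has degree at most $k$ and $\|\omega\|_*\le e^{\kappa L}$. Among the pairs satisfying
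$$\max_{|\xi|\le D}\big|\hat E\{w_b\,e^{i\xi\cdot(S_b-aT)}\}\big|\le e^{C_1\kappa L}\eta, \tag{2}$$
choose one that minimizes $\hat Ew_b^2$. Put $\tilde\alpha_b=\hat E(w_bM_b)/\hat ET$, $\tilde V_b=M_b-\tilde\alpha_bT$ and $\tilde S_b=W_b\tilde V_b$.

3. *(Instruments, fold 2.)* Consider $\psi_b(v)=v-H_b(W_bv)$, where every coordinate of $H_b$ is admissible and
$$\operatorname{sym}\hat E\{1(T=t)\nabla\psi_b(\tilde V_b)\}\succeq I/C_1,\qquad t=0,1. \tag{3}$$
Choose one that minimizes $\max_{|\xi|\le D}\|\hat E\{\psi_b(\tilde V_b)e^{i\xi\cdot\tilde S_{b'}}\}\|$. Put
$$\tilde\beta_b=[\hat E\{\psi_b(\tilde V_b)M_b^\top\}]^{-1}\hat E\{\psi_b(\tilde V_b)Y\},\qquad \tilde\gamma=\hat E\{w_A(Y-\tilde\beta^\top M)\}/\hat ET.$$

4. *(Outcome bridges, fold 2.)* Choose an admissible $h_b$ that minimizes
$$\max_{|\xi|\le D}\big|\hat E[\{Y-\tilde\gamma T-\tilde\beta^\top M-h_b(\tilde S_b)\}e^{i\xi\cdot\tilde S_{b'}}]\big|.$$

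5. *(Correction, fold 3.)* As functions of $\theta$, let $V_b=M_b-\alpha_bT$, $R_b=Y-\gamma T-\beta^\top M-h_b(W_bV_b)$ and
$$\Phi(\theta)=\big(w_A\psi_A(V_A),\ w_B\psi_B(V_B),\ \psi_A(V_A)R_B,\ \psi_B(V_B)R_A,\ w_AR_A\big).$$
With $\hat\Gamma=-\hat E\nabla\Phi(\tilde\theta)$, return
$$\hat\theta=\tilde\theta+\hat\Gamma^{-1}\hat E\Phi(\tilde\theta),\qquad \hat\sigma^2=\hat E\{\nabla\mu(\hat\theta)^\top\hat\Gamma^{-1}\Phi(\tilde\theta)\}^2.$$

If a step is undefined, return zero. The dimensions $q_b$ are bounded with probability tending to one. The algorithm then consists of polynomially many convex programs of polynomial size.

## 5 Theoretical Results

Fix $r$ and a constant $K\ge2$.

**Assumption 1 (Parallel mediators).** The errors $\varepsilon_1,\dots,\varepsilon_k,\varepsilon_Y$ are independent of each other and of $(T,U)$. Each has mean zero, variance at least $1/K$ and fourth moment at most $K$. All coordinates of $\theta$ are bounded by $K$ in absolute value.

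**Assumption 2 (Overlap).** $U$ has a density that is at least $1/K$ on $Q$, and $1/K\le P(T=1\mid U)\le1-1/K$.

Neither this density nor the propensity score has to be continuous.

**Assumption 3 (Analytic, shared confounding).** The functions $g,g_1,\dots,g_k$ extend holomorphically to $Q_{1/K}$ and are bounded there by $K$. For $u,u'\in Q$,
$$\|G(u)-G(u')\|^2\ge k|u-u'|^2/K.$$

The first part covers decoders of bounded size with sigmoid or tanh activations. The second is the usual requirement that the factors be pervasive.

**Assumption 4 (Curvature).** $\big\|2^{-r}\int_Q\Pi(u)\,du\big\|\le1-1/K$.

The norm on the left equals one exactly when some nonzero direction is tangent at every point. This happens for every linear factor model. It does not happen if, for example, half of the mediators load on $u$ and half on $u^2$.

Let $\mathcal P_k$ be the class of models (1) satisfying Assumptions 1–4. Limits are taken as $n\to\infty$ and $k=k_n\to\infty$. The constants $c_1$ and $C_1$ are fixed in the proofs and depend only on $(r,K)$.

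**Theorem 5.1.** *For each $a\in(0,1/2)$ there are $\kappa,c_a>0$ such that, if $k\le n^\kappa$, the estimator from Steps 1–3 satisfies*
$$\sup_{\mathcal P_k}P\Big\{\|\tilde\theta-\theta\|+|\mu(\tilde\theta)-\mu(\theta)|>n^{-1/2+a}+e^{-c_ak}\Big\}\to0.$$

The price of not observing $U$ is thus exponentially small in $k$, although all $\alpha_j$ and $\beta_j$ may be nonzero. The next result gives confidence intervals.

**Theorem 5.2.** *There are $\kappa,C_0,C>0$, depending only on $(r,K)$, with the following properties. Let $\kappa^{-21}\log n\le k\le n^\kappa$.*

*(a) Uniformly over the models in $\mathcal P_k$ with $\|\nabla\mu(\theta)\|\ge n^{-1/4}$,*
$$\sqrt{n_0}\,\{\mu(\hat\theta)-\mu(\theta)\}/\hat\sigma\ \rightsquigarrow\ N(0,1).$$

*(b) If also $k\ge(\log n)^{C_0}$, then $\hat\sigma^2\le C(1+\|\alpha\|^2+\|\beta\|^2)$ with probability tending to one, uniformly over $\mathcal P_k$.*

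The gradient condition always holds for the direct and total effects. For an indirect effect it excludes the familiar degenerate case in which both sets of path coefficients are nearly zero. The bound in (b) is of the order that least squares gives when there is no confounding.

For the converse, let $\mathcal R_{n,k}$ be the infimum of all $\varrho$ for which some estimator $\check\mu$ satisfies $\sup_{\mathcal P_k}P\{|\check\mu-\mu(\theta)|>\varrho\}\le1/4$. Define $\mathcal R^{\rm flat}_{n,k}$ in the same way over the models that satisfy Assumptions 1–3 and have linear $G$ and $g$.

**Theorem 5.3.** *Let $\mu$ be $\zeta$, $\delta$ or $\tau$. If $K$, $k$ and $n$ exceed constants depending only on $r$, then for some $c>0$,*

$$\text{(a)}\quad \mathcal R_{n,k}\ge \frac{c}{(\log n)^3}\;n^{-1/\{2+\frac1{80}\log(1+k^{-1}\log n)\}},\qquad\qquad \text{(b)}\quad \mathcal R^{\rm flat}_{n,k}\ge\frac{c}{(k+\log n)^3}.$$

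*Both bounds hold even if all errors are known to be standard normal.*

**Corollary 5.1.** *In the setting of Theorem 5.3, let $k\to\infty$ with $k=n^{o(1)}$.*

1. *$\mathcal R_{n,k}=n^{-1/2+o(1)}$ if and only if $k/\log n\to\infty$.*
2. *$\mathcal R_{n,k}=O(n^{-c})$ for some $c>0$ if and only if $\liminf k/\log n>0$.*
3. *$\mathcal R^{\rm flat}_{n,k}\ge n^{-o(1)}$.*

Theorem 5.3(a) also shows that the exact root-$n$ rate requires $k\ge c(\log n)^2/\log\log n$. A power of $\log n$ greater than one is therefore unavoidable in Theorem 5.2(b).

## 6 Discussion

Parallel mediators can remove their own confounding, with valid inference, from a number of mediators that is only logarithmic in the sample size. The usable information lies in the directions normal to the latent manifold. Consistent recovery of the confounder is not the right criterion for success: in the flat models of Theorem 5.3(b) the confounder can be recovered as $k$ grows, yet the effects cannot be estimated at any polynomial rate with $n^{o(1)}$ mediators.

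The results have limits. The treatment and mediator effects are linear and constant across subjects, and the confounding functions are analytic. The tuning constants depend on $K$ and are conservative, and we report no numerical study. We do not claim semiparametric efficiency, and we have not found the smallest power of $\log n$ that gives the exact root-$n$ rate.

## Supplementary Materials

### S1 Conventions

Constants $c,C$ depend only on $(r,K)$, and never on $\kappa$. We take $\kappa$ small and $k\le n^\kappa$. Write $x\lesssim y$ if $x\le e^{C\kappa L}y$ for all large $n$, and write $O_*(y)$ for a term whose norm is $\lesssim y$.

Since $L\to\infty$ and $k\le e^{\kappa L}$ eventually, this notation absorbs powers of $k$ and constants that depend on $\kappa$. Note that $n^{-1/2}\le\eta$ and that $O_*(\eta)=o(1)$ for small $\kappa$. All bounds are uniform over $\mathcal P_k$. The symbol $E$ integrates over a new subject with all fitted quantities held fixed.

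We use three classical facts about polynomials $P$ of degree at most $N\ge 1$ in each variable. They follow from the Legendre expansion and Bernstein's ellipse estimates, applied one coordinate at a time.

- **(P1)** $\sup_Q|P|\le CN^r\|P\|_{L^2(Q)}$.
- **(P2)** $\sup_{Q_\rho}|P|\le e^{CN\sqrt\rho}\sup_Q|P|$ for $\rho\le1$.
- **(P3)** A holomorphic function bounded by $\Lambda$ on $Q_{1/K}$ is within $C\Lambda e^{-cN}$ of such a polynomial on $Q$.

### S2 Geometry of the summaries

**Lemma S1.** *For a suitable $c_1$, the following hold for each block with probability tending to one. Write $W=W_b$, $q=q_b$, $x=WG_b$ and $\mathcal X=x(Q)$.*

*(i) $q\le C$, the entries of $W$ are at most $C/k$ in absolute value, $|W\alpha_b|\le1/2$, and $|x|\le1/2$ on $Q_{1/K}$.*

*(ii) There is a holomorphic map $\pi$ on $\mathcal X_c$, real at real points, with $\pi(x(u))=u$ and $\nabla\pi(x(u))=\nabla x(u)^+$ for $u\in Q$. It maps $\mathcal X_{c\rho}$ into $Q_\rho$ for $\rho\le1/K$.*

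*(iii) For $t=0,1$, with derivatives evaluated at $U$,*
$$E\{1(T=t)(I-\nabla x\nabla x^+)\}\succeq cI,\qquad \operatorname{sym}E\{1(T=t)(I-\nabla G_b\nabla x^+W)\}\succeq cI.$$

*Proof.* **The random split.** Let $\mathcal G(u,u')=k^{-1}\nabla G(u)^\top\nabla G(u')$, and define $\mathcal G_b$ likewise from $G_b$. The difference $2\mathcal G_b-\mathcal G$ is an average of $k$ bounded terms with independent signs, and it is uniformly Lipschitz. Its supremum therefore tends to zero in probability.

The quantity $k^{-1}\|G(u)-G(u')\|^2$ is a double integral of $\mathcal G$ along the segment from $u$ to $u'$. The norm in Assumption 4 equals the norm of the integral operator, under the uniform law on $Q$, with kernel
$$\mathcal G(u,u)^{-1/2}\mathcal G(u,u')\mathcal G(u',u')^{-1/2}.$$
Indeed, the two operators have the form $FF^*$ and $F^*F$. Hence $G_b$ inherits the inequalities in Assumptions 3 and 4, with $3K$ in place of $K$. Let $\Pi_b$ denote its tangent projection.

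**The eigenvectors.** By Chebyshev's inequality, all entries of $\hat E\{(1-T)M_bM_b^\top\}$ are within $1/k$ of their means with probability at least $1-Ck^4/n$. On this event the matrix in Step 1 has bounded trace and rows of norm at most $Ck^{-1/2}$. Thus $q\le C/c_1$, and each retained eigenvector has entries at most $C/(c_1\sqrt k)$. The remaining claims in (i) follow from $\|W\|\le1/(2K\sqrt k)$.

Let $P_0$ be the projection onto the retained eigenvectors. For a unit vector $v$ with $P_0v=0$, put $f=v^\top G_b/\sqrt k$. This function is bounded by $K$ on $Q_{1/K}$. Moreover $E\{(1-T)f(U)^2\}\le c_1+1/k$, so $\int_Qf^2\le 2K^2c_1$. By Montel's theorem and the identity theorem, $\sup_Q|\nabla f|$ tends to zero with $c_1$, uniformly over such $f$.

Consequently $\sup_Q\|(I-P_0)\nabla G_b\|/\sqrt k$ can be made as small as we wish. For small $c_1$ this gives
$$|x(u)-x(u')|\ge c|u-u'|.$$
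It also makes both $P_0\nabla G_b(P_0\nabla G_b)^+$ and $\nabla G_b\nabla x^+W=\nabla G_b(P_0\nabla G_b)^+$ uniformly close to $\Pi_b$. The matrix $\nabla x\nabla x^+$ is the first of these, written in the retained basis. Since $E\{1(T=t)(I-\Pi_b(U))\}\succeq cI$ by overlap and curvature, (iii) follows.

**The projection.** Apply the holomorphic implicit function theorem to
$$\nabla x(v)^\top\{z-x(v)\}=0$$
near $(v,z)=(u,x(u))$. The derivative in $v$ is $-\nabla x^\top\nabla x$, which has a bounded inverse, and Cauchy's estimates bound the higher derivatives. There is thus a locally unique solution $v=\pi(z)$ on a ball of uniform radius, with $|\pi(z)-u|\le C|z-x(u)|$. If two such balls meet, their base points are close, by the lower bound on $|x(u)-x(u')|$. For a small enough radius the local solutions therefore agree. Implicit differentiation gives $\nabla\pi$. ∎

From now on we condition on the split and on fold 1, and assume that Lemma S1 holds. Put
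$$S_b^\circ=W_b(M_b-\alpha_bT)=x_b(U)+W_b\varepsilon_b.$$

Let $\varphi$ be the characteristic function of $W_b\varepsilon_b$. A centered variable with variance $\sigma^2$ has a characteristic function of modulus at least $e^{-\sigma^2s^2}$ at points $s$ with $\sigma^2s^2\le1$. Independence and Lemma S1(i) then give
$$|\varphi(\xi)|\ge e^{-C|\xi|^2/k}\quad(|\xi|\le ck),\qquad \operatorname{Var}\{h(S_b^\circ)\mid U\}\le C\|h\|_*^2/k. \tag{4}$$

### S3 Bridges

The next lemma uses the Ehrenpreis cutoffs, which are repeated convolutions of boxes [10, Chapter 1].

**Lemma S2.** *Let $\rho\le1$ and $k\ge CL/\rho^2$. There is a smooth $\chi:\mathbb R^q\to[0,1]$, equal to one within $\rho/8$ of $\mathcal X$ and to zero beyond $\rho/2$, with the following property.*

*Let $F$ be holomorphic on $\mathcal X_\rho$, real at real points and bounded by $\Lambda$. Then there is a trigonometric polynomial $h$ of degree at most $CL/\rho$, with $\|h\|_*\le C\rho^{-C}\Lambda$, such that $z\mapsto Eh(z+W\varepsilon_b)$ is within $C\rho^{-C}\Lambda\eta^2$ of the $2\pi$-periodization of $\chi F$ in $C^1(\mathbb R^q)$.*

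*Proof.* Put $m=\lceil L\rceil$. Take a smooth $\chi_0$ with values in $[0,1]$ that equals one within $\rho/4$ of $\mathcal X$, vanishes beyond $3\rho/8$, and has derivatives of each fixed order $j$ bounded by $C\rho^{-j}$. Obtain $\chi$ by convolving $\chi_0$ $m$ times with the uniform law on a centered cube of half-width $\rho/(8m\sqrt q)$.

For $1\le j\le m$, the inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$ gives
$$|y|^j\,|\sin y/y|^m\le(3j/m)^{j/2}.$$
Fourier inversion therefore yields, for every coordinate $l$ and every multi-index $\mathbf d$ with $|\mathbf d|\le q+3$,
$$|\partial_l^j\partial^{\mathbf d}\chi|\le C\rho^{-C}\big(C\sqrt{jm}/\rho\big)^j,\qquad 0\le j\le m.$$
By Cauchy's estimates and $j\le\sqrt{jm}$, the function $F/\Lambda$ obeys the same bound on the support of $\chi$. By Leibniz's rule, so does $\chi F/\Lambda$.

Now integrate by parts in the coordinate where $\xi$ is largest, taking $j=\lfloor\min(c\rho^2|\xi|^2/m,\,m)\rfloor$. The Fourier coefficients of $\chi F$ satisfy
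$$|f_\xi|\le C\rho^{-C}\Lambda(1+|\xi|)^{-q-3}\exp\{-\min(c\rho^2|\xi|^2/m,\ m)\}.$$
Define
$$h(s)=\sum_{|\xi|\le Cm/\rho}f_\xi\,\varphi(\xi)^{-1}e^{i\xi\cdot s}.$$
For the retained frequencies, (4) and $k\ge CL/\rho^2$ show that $|\varphi(\xi)|^{-1}$ is dominated by the exponential decay of $f_\xi$. This bounds $\|h\|_*$. Each omitted coefficient carries the factor $e^{-m}\le\eta^2$, which bounds the error. ∎

Let $f$ be real on $Q$, and holomorphic and bounded by $\Lambda$ on $Q_\rho$, where $\rho\le1/K$. Apply Lemma S2 to $F=f\circ\pi$. We call the resulting $h$ the *bridge of $f$ at radius $\rho$*. Uniformly on $Q$, up to errors of size $C\rho^{-C}\Lambda\eta^2$,
$$E\{h(S_b^\circ)\mid U=u\}=f(u),\qquad E\{\nabla h(S_b^\circ)\mid U=u\}=\nabla f(u)\nabla x(u)^+. \tag{5}$$
We take $C_1\ge K$ large enough that the bridges of $g,g_1,\dots,g_k$ at radius $1/K$ are admissible.

Let $\mathcal F$ be the class of holomorphic functions on $Q_{1/K}$ that are bounded by $e^{C_1L}$ there, and are real and bounded by $2C_1$ on $Q$. For admissible $h$,
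$$E\{h(S_b^\circ)\mid U=u\}=\sum_\xi\hat h(\xi)\varphi(\xi)e^{i\xi\cdot x(u)}.$$
So $\mathcal F$ contains $g$, each $g_j$, and their differences from any such conditional mean.

**Lemma S3.** *Let $w$ be a real random variable with $E|w|\lesssim1$, and suppose that $\varepsilon_b$ is independent of $(w,T,U)$. Assume*
$$\max_{|\xi|\le D}|E(we^{i\xi\cdot S_b^\circ})|\lesssim\eta. \tag{6}$$

*(a) For all $f\in\mathcal F$, $\ |E\{wf(U)\}|\lesssim\eta\sup_Q|f|+\eta^2$.*

*(b) If $E(w\mid U=\cdot)$ belongs to $\mathcal F$, then its supremum on $Q$ is $\lesssim\eta$.*

*Proof.* Put $s=\sup_Q|f|$. By (P3), $f$ is within $\eta^2$ of a polynomial $P$ of degree $CL$. By (P2), $|P|\lesssim s+\eta^2$ on $Q_{\kappa^2}$. The bridge $h$ of $P$ at radius $\kappa^2$ has degree at most $CL/\kappa^2\le D$ and satisfies $\|h\|_*\lesssim s+\eta^2$. By independence and (5),
$$E\{wf(U)\}=E\{wh(S_b^\circ)\}+O_*(\eta^2).$$
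Now (6) gives (a).

For (b), take $f=E(w\mid U=\cdot)$. Part (a) gives $Ef(U)^2\lesssim\eta s+\eta^2$. By (P1) and Assumption 2, $s\lesssim\{Ef(U)^2\}^{1/2}+\eta^2$. Hence $s^2\lesssim\eta s+\eta^2$, and so $s\lesssim\eta$. ∎

### S4 Proof of Theorem 5.1

**Sampling error.** Consider all products of the following factors:

- an indicator $1(T=t)$;
- a function $e^{i\xi\cdot S_A^\circ+i\xi'\cdot S_B^\circ}$ with $|\xi|,|\xi'|\le2k$;
- at most two coordinates of $(G(U),g(U),\varepsilon,\varepsilon_Y)$.

There are at most $k^C$ such products, and each has bounded variance. With probability tending to one, all their averages over fold 2 are within $k^Cn^{-1/2}$ of their means.

Every average in Steps 2–4 is a linear combination of these, with coefficients of total size $\lesssim1$. We may therefore interchange $\hat E$ and $E$ at a cost of $O_*(\eta)$, uniformly over the candidate functions and shifts.

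**Step 2 is feasible.** Let $e(u)=P(T=1\mid U=u)$ and $N=\lceil CD\rceil$. Let $p$ be the orthogonal projection of $e/(1-e)$ onto the polynomials of degree $N$ in each variable, in the space $L^2\{(1-e)\,dP_U\}$. Then $E\{(1-T)p(U)^2\}\le C$, and
$$E[\{T-(1-T)p(U)\}P(U)]=0$$
for every such polynomial $P$. By (P3), each $e^{i\xi\cdot x_b(u)}$ with $|\xi|\le D$ is within $\eta^2$ of one of these polynomials.

By (P1) and (P2), $|p|\le CN^re^{C\kappa^2L}$ on $Q_{\kappa^{10}}$. Since $k\ge\kappa^{-21}L$, the polynomial $p$ has a bridge $\omega$ in block $b'$ at radius $\kappa^{10}$. For small $\kappa$ and large $n$, this bridge has degree at most $k$, satisfies $\|\omega\|_*\le e^{\kappa L}$, and has error at most $e^{\kappa L}\eta^2$.

Use this $\omega$ and a grid point nearest to $W_b\alpha_b$. The left side of (2) is then at most $e^{C\kappa L}\eta$, with $C$ not depending on $C_1$. So (2) is feasible for large $C_1$.

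**Any feasible pair aligns the arms.** Let $(a,w_b)$ be feasible and put $\Delta=W_b\alpha_b-a$, so that $|\Delta|\le3/2$. The error $\varepsilon_b$ is independent of $(w_b,T,U)$. For $h$ given by Lemma S2 with constant $\rho$ and $\Lambda$, condition (2) therefore implies
$$\big|E[w_b\,(\chi F)\{x(U)+\Delta T\}]\big|\lesssim\eta. \tag{7}$$
The arguments have norm at most $2$, so periodization has no effect. Taking $\xi=0$ in (2) also gives $|Ew_b|\lesssim\eta$.

First take $F=1$, with an arbitrary small constant $\rho$. Since $1-\chi$ vanishes on $\mathcal X$, and $w_b=1$ for treated subjects,
$$E[T(1-\chi)\{x(U)+\Delta\}]\lesssim\eta.$$
Suppose that $|\Delta|>\rho$, and let $u^*$ maximize $\Delta\cdot x(u)$ over $Q$. Whenever $|x(u)-x(u^*)|<\rho/2$, the point $x(u)+\Delta$ is more than $\rho/2$ away from $\mathcal X$. The event that $T=1$ and $U$ is such a point has probability bounded below, which is a contradiction. Hence $|\Delta|\le\rho$ for large $n$.

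Next, if $\Delta\ne0$, take
$$F(z)=|\Delta|^{-1}\Delta^\top\{z-x(\pi(z))\}$$
on a fixed neighborhood $\mathcal X_c$. This function vanishes on $\mathcal X$, and
$$F\{x(u)+\Delta\}=|\Delta|^{-1}\Delta^\top\{I-\nabla x(u)\nabla x(u)^+\}\Delta+O(|\Delta|^2).$$
By (7) and Lemma S1(iii), $c|\Delta|-C|\Delta|^2\lesssim\eta$. Choosing $\rho$ small enough in the previous paragraph, we conclude that $|\Delta|\lesssim\eta$.

We may now replace $a$ by $W_b\alpha_b$ in (2) at a cost of $O_*(\eta)$. Thus $w_b$ satisfies (6). Since $w_bT=T$ and $E(w_b\varepsilon_b)=0$, Lemma S3(a) gives
$$\tilde\alpha_b-\alpha_b=\hat E[w_b\{G_b(U)+\varepsilon_b\}]/\hat ET=O_*(\eta).$$
In Steps 3 and 4, replacing $\tilde\alpha$ by $\alpha$ therefore also costs $O_*(\eta)$. Below, $\psi_b$ and $\nabla\psi_b$ are evaluated at $G_b(U)+\varepsilon_b$.

**The instruments.** Let the coordinates of $H_b$ be the bridges of the $g_j$ in block $b$. By (5) and Lemma S1(iii), this choice satisfies (3) for large $C_1$, and its objective value is $\lesssim\eta$. The minimizer does at least as well. Apply Lemma S3(b) to each coordinate of the fitted $\psi_b$, with block $b'$ supplying the test functions. We obtain
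$$\sup_u\|E(\psi_b\mid T,U=u)\|\lesssim\eta. \tag{8}$$

Let $\Sigma_b=\operatorname{diag}(\sigma_l^2)$ be the covariance matrix of $\varepsilon_b$, and let $W_{\cdot l}$ be a column of $W_b$. For $|\xi|\le C_1L$, the number $s=\xi\cdot W_{\cdot l}=O(|\xi|/k)$ is small. Independence and Taylor's theorem give
$$E(e^{i\xi\cdot W_b\varepsilon_b}\varepsilon_l)=\varphi(\xi)\frac{E(\varepsilon_le^{is\varepsilon_l})}{Ee^{is\varepsilon_l}}=\varphi(\xi)\{i\sigma_l^2s+O(s^2)\}.$$
Sum this identity against the Fourier coefficients of $H_b$. By admissibility, each entry of the remainder is $O(k^{-2})$. In operator norm,
$$E\{1(T=t)\psi_b\varepsilon_b^\top\}=E\{1(T=t)\nabla\psi_b\}\,\Sigma_b+O(1/k). \tag{9}$$

By (3) and (9), the matrices $E(T\nabla\psi_b)$, $E(T\psi_b\varepsilon_b^\top)$ and $E(\psi_b\varepsilon_b^\top)$ have bounded inverses. By (8),
$$E(\psi_bM_b^\top)=E(\psi_b\varepsilon_b^\top)+O_*(\eta).$$
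The variable $Y-\beta_b^\top M_b$ does not involve $\varepsilon_b$, so (8) also gives $E\{\psi_b(Y-\beta_b^\top M_b)\}=O_*(\eta)$. Hence $\tilde\beta-\beta=O_*(\eta)$.

Finally, Lemma S3(a) gives
$$\tilde\gamma-\gamma=E[w_A\{g(U)+\varepsilon_Y\}]/ET+O_*(\eta)=O_*(\eta).$$
Since $\|\theta\|\lesssim1$, the total error in the theorem is at most $e^{-(1/2-C\kappa)L}$. Choose $\kappa$ with $C\kappa\le a$, and put $c_a=(1/2-a)\kappa^{21}$. ∎

### S5 Proof of Theorem 5.2

Here $L=\log n$ and $\eta=n^{-1/2}$. Condition also on fold 2, on the event used in S4. Unless stated otherwise, $\Phi$ and $R_b$ are evaluated at the true $\theta$, so that
$$R_b=g(U)+\varepsilon_Y-h_b(S_b^\circ).$$

**Bias.** The bridge of $g$ has objective value $\lesssim\eta$ in Step 4. Lemma S3(b) therefore gives
$$\sup_u|E(R_b\mid T,U=u)|\lesssim\eta. \tag{10}$$
Each coordinate of $\Phi$ is a product of two factors that are independent given $(T,U)$. For $\psi_bR_{b'}$, multiply the bounds (8) and (10). For $w_b\psi_b$ and $w_AR_A$, apply Lemma S3(a) with $f$ equal to the conditional mean of the second factor. In every case,
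$$\|E\Phi\|\lesssim\eta^2. \tag{11}$$

**Jacobian.** Let $\Gamma=-E\nabla\Phi$. By (8), (10) and conditional independence,

$$\Gamma=\begin{pmatrix}\operatorname{diag}_b E(T\nabla\psi_b)&0&0\\0&\operatorname{diag}_bE(\psi_b\varepsilon_b^\top)&0\\ O(k^{-1/2})&(ET)\alpha^\top+E(w_A\varepsilon^\top)&ET\end{pmatrix}+O_*(\eta). \tag{12}$$

The lower left block comes from $E(T\nabla h_A)W_A$. Bessel's inequality gives $\|E(w_A\varepsilon)\|^2\le CEw_A^2$. The diagonal blocks have bounded inverses, so $\|\Gamma\|+\|\Gamma^{-1}\|\lesssim1$.

**Expansion.** Within unit distance of $\theta$, the first two derivatives of $\Phi$ are $\lesssim(1+\|M\|+|Y|)^2$. This envelope has second moment $\lesssim1$. With probability tending to one, Chebyshev's and Markov's inequalities give $\hat\Gamma-\Gamma=O_*(\eta)$ and $\hat E\Phi=O_*(\eta)$. Taylor's theorem and (11) then give
$$\hat\theta-\theta=\Gamma^{-1}(\hat E-E)\Phi+O_*(\eta^2).$$
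Put $\ell=\nabla\mu(\theta)$. Since $\mu$ is a polynomial of degree at most two,
$$\mu(\hat\theta)-\mu(\theta)=(\hat E-E)\,\ell^\top\Gamma^{-1}\Phi+O_*(\eta^2). \tag{13}$$

**Nondegeneracy.** Let $Z=(T\varepsilon,\,T\varepsilon\varepsilon_Y,\,T\varepsilon_Y)$. This vector is centered, and its covariance matrix is diagonal and bounded above and below.

By (4), (8) and (10), the matrix $E(\Phi Z^\top)$ is within $o(1)$ of a block diagonal matrix. The blocks are $E(T\psi_b\varepsilon_b^\top)$ and $\sigma_Y^2E(T\psi_b\varepsilon_b^\top)$ for $b=A,B$, together with $\sigma_Y^2ET$, where $\sigma_Y^2=\operatorname{Var}\varepsilon_Y$. Each block has a bounded inverse. Therefore
$$\operatorname{Cov}\Phi\succeq E(\Phi Z^\top)(\operatorname{Cov}Z)^{-1}E(Z\Phi^\top)\succeq cI.$$
It follows that $\sigma^2=\operatorname{Var}(\ell^\top\Gamma^{-1}\Phi)$ satisfies $\|\ell\|^2\lesssim\sigma^2$.

**Part (a).** Conditional independence of the two factors in each coordinate gives $E\|\Phi\|^4\lesssim1$. The standardized summands in (13) thus have fourth moments at most $n^{C\kappa}$, and the Berry–Esseen theorem applies for small $\kappa$. The remainder in (13) is at most $n^{-1+C\kappa}$. This is negligible compared with $\sigma/\sqrt n\ge n^{-3/4-C\kappa}$.

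The same moment and derivative bounds give
$$\hat E\{\Phi(\tilde\theta)\Phi(\tilde\theta)^\top\}=\operatorname{Cov}\Phi+O_*(\eta).$$
Also $\|\nabla\mu(\hat\theta)-\ell\|\lesssim\eta\le n^{-1/4}\|\ell\|$. Hence $\hat\sigma/\sigma\to1$ in probability, which proves (a).

**Part (b).** In the feasibility argument for Step 2, bridge $p$ at radius $N^{-2}$ instead. This is allowed when $k\ge L^{C_0}$ and $C_0$ is large. By (P1), (P2) and Lemma S2, the resulting $\omega$ is again feasible and has $\|\omega\|_*\le L^C$.

For large $C_0$, (4) bounds its conditional variance by one. Since $E\{(1-T)p(U)^2\}\le C$, the corresponding weight has bounded second moment. Step 2 minimizes the sample second moment, so the fitted weights satisfy $Ew_b^2\le C$.

For any unit vector $v$, (4) and (8) give
$$E\{(v^\top\psi_b)^2\mid T,U\}\le C+C\|v\|_1^2/k\le C.$$
Likewise $E(R_b^2\mid T,U)\le C$. Conditional independence now yields $\operatorname{Cov}\Phi\preceq CI$. The triangular form (12) gives
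$$\|\Gamma^{-\top}\ell\|\le C(1+\|\alpha\|+\|\beta\|)$$
for each effect. Since $\hat\sigma^2=\sigma^2+O_*(\eta)$, (b) follows. ∎

### S6 Proofs of Theorem 5.3 and Corollary 5.1

Let $\nu$ be the law of $\cos\Theta$, where $\Theta$ is uniform on $[0,2\pi)$. Let $\mathsf C_j$ be the Chebyshev polynomials, so that $\mathsf C_j(\cos\Theta)=\cos j\Theta$.

**Lemma S4.** *For $m\ge1$ and $d=c/m^3$, there is a polynomial $v$ with $|v|\le1/2$ on $[-1,1]$ such that, for all polynomials $P$ of degree at most $m$,*
$$\int P(z+d)\{1+v(z)\}\,\nu(dz)=\int P\,d\nu.$$

*Proof.* Take $v=\sum_{j=1}^mv_j\mathsf C_j$ with $v_j=2\int\mathsf C_j(z-d)\,\nu(dz)$. By orthogonality, $\int P(1+v)\,d\nu=\int P(z-d)\,\nu(dz)$ for all such $P$. This is equivalent to the stated identity.

We have $\int\mathsf C_j\,d\nu=0$, and $|\mathsf C_j'|\le Cj^2$ on $[-1-d,1+d]$ for $j\le m$. Hence $\sum_j|v_j|\le Cdm^3\le1/2$. ∎

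In both constructions below, $P(T=1)=1/2$ and all errors are standard normal. We use the two-point argument: if two models have effects at least $2\varrho$ apart, and their $n$-sample laws are at total variation distance less than $1/2$, then the minimax error is at least $\varrho$.

**Proof of Theorem 5.3(a).** Let $m=\lceil\log n\rceil$, and take $d$ and $v$ from Lemma S4. For an integer $N\ge1$ chosen below, put
$$s=e^{-2N},\qquad Z=\mathsf C_N(U_1),\qquad X=Z+dT.$$
Give $U$ the law $\nu^{\otimes r}$ among controls, and the law $\{1+v(Z)\}\nu^{\otimes r}$ among treated subjects. Under $\nu^{\otimes r}$, $Z$ has law $\nu$. In each arm, therefore, the odd moments of $X$ up to order $m$ vanish.

Let $g_2,\dots,g_k$ cycle through $u_1,u_1^2,\dots,u_r,u_r^2$, with $\alpha_j=\beta_j=0$ for $j\ge2$. Define two models by
$$M^{(1)}=\pm sX+\varepsilon_1,\qquad Y=M^{(1)}\pm sX+\varepsilon_Y.$$
They have $\zeta=\delta=\pm sd$ and $\tau=\pm2sd$.

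Both models belong to $\mathcal P_k$ for large $K$ and $k$. Indeed, $|s\mathsf C_N(z)|\le1$ for complex $|z|\le2$. Also, the kernel $\mathcal G$ from Lemma S1 is within $O(1/k)$ of that of a fixed product of parabolas, which is embedded and has no everywhere tangent direction.

Write $O=(T,M^{(2)},\dots,M^{(k)})$, whose law is the same in both models. The pair $(M^{(1)},Y)$ is equivalent to $y=Y/\sqrt2$ together with an independent pure noise variable. Given $(O,U)$, the density of $y$ relative to $N(0,1)$ is
$$\exp(\pm\sqrt2\,sXy-s^2X^2)=\sum_{j\ge0}\frac{(\pm\sqrt2\,sX)^j}{j!}\,\mathrm{He}_j(y),$$
where $\mathrm{He}_j$ are the Hermite polynomials. Since $|X|\le2$, the average of the two densities is at least $e^{-4}$. By orthogonality, the squared Hellinger distance for one subject satisfies
$$\mathsf H^2\le C\sum_{j\ \rm odd}\frac{(2s^2)^j}{j!}\,E\{E(X^j\mid O)^2\}. \tag{14}$$

To bound the conditional moments, fix $u_2,\dots,u_r$ and write $u_1=\cos\vartheta$. Let $\phi$ be the standard normal density on $\mathbb R^{k-1}$, and let $G_-(\vartheta)=(g_2,\dots,g_k)$. For a nonzero integer $l$, shift the contour by $iz\operatorname{sign}(l)$, where $z>0$. Each coordinate of $G_-$ then has imaginary part at most $\sinh(2z)/2$ in absolute value. Therefore
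$$\int\Big|\frac1{2\pi}\int_0^{2\pi}e^{il\vartheta}\phi\{o-G_-(\vartheta)\}\,d\vartheta\Big|\,do\le\exp\{-|l|z+k\sinh^2(2z)/8\}.$$
Take $z=\frac14\log(1+|l|/k)$ and use $x/(1+x)\le\log(1+x)$. The right side is then at most
$$(1+|l|/k)^{-|l|/5}. \tag{15}$$

Put $\sigma_N=(1+N/k)^{-N/5}$. For odd $j\le m$ and $t=0,1$, consider the trigonometric polynomial
$$(\cos N\vartheta+dt)^j\{1+t\,v(\cos N\vartheta)\}.$$
It has mean zero, its frequencies are multiples of $N$, and its coefficients are at most $2^{j+1}$ in absolute value. If $\sigma_N\le1/2$, summing (15) over these frequencies gives
$$E|E(X^j\mid O)|\le C2^j\sigma_N.$$
The same bound is trivial if $\sigma_N>1/2$. Substituting it in (14), and using $|X|\le2$ for the terms with $j>m$, we obtain
$$\mathsf H^2\le C(s^2\sigma_N+s^{2m+2}).$$
The second term is $O(n^{-4})$.

Let $y_0=\log(1+k^{-1}\log n)$ and $N_0=\log n/(4+y_0/40)$. Since $e^{y_0}-1\ge(8+y_0)(e^{y_0/8}-1)$, we have $\log(1+N_0/k)\ge y_0/8$. Choose $N=\lceil N_0\rceil+N_1$ for a large constant integer $N_1$. Then
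$$s^2\sigma_N\le\exp\{-N(4+y_0/40)\}\le e^{-4N_1}/n.$$
The two $n$-sample laws are thus at total variation distance less than $1/2$. Hence
$$\mathcal R_{n,k}\ge sd\ge c(\log n)^{-3}e^{-2N_0},$$
which is (a).

**Proof of Theorem 5.3(b).** Let $g_1,\dots,g_k$ cycle through $u_1,\dots,u_r$. Put $m=\lceil30(k+1)+3\log n\rceil$, and take $d$ and $v$ from Lemma S4. Let $e_1$ be the first coordinate vector. For $\iota=0,1$, define
$$M=G(U+\iota\,dT\,e_1)+\varepsilon,\qquad Y=M^{(1)}+U_1+\iota\,dT+\varepsilon_Y.$$
Give $U$ the law $\nu^{\otimes r}$ in each arm, with one exception: among treated subjects in model $\iota=1$, $U_1$ has law $(1+v)\nu$. Both models satisfy Assumptions 1–3, and $\zeta=\delta=\iota d$.

The two laws differ only in the treated arm. There, they differ only through a normal location mixture whose mean is $U_1+\iota d$ times a fixed vector of squared length at most $k+1$. The two mixing laws lie in $[-2,2]$ and share their first $m$ moments.

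By the Hermite expansion and the Cauchy–Schwarz inequality, the squared $L^1$ distance for one subject is at most
$$4\sum_{j>m}\frac{\{4(k+1)\}^j}{j!}\le Ce^{-m}\le Cn^{-3}.$$
The total variation distance between the $n$-sample laws therefore tends to zero. Hence $\mathcal R^{\rm flat}_{n,k}\ge d/2$, which is (b). ∎

**Proof of Corollary 5.1.** If $k/\log n\to\infty$, Theorem 5.1 gives $\mathcal R_{n,k}\le2n^{-1/2+a}$ eventually, for every $a>0$. Theorem 5.3(a) always gives $\mathcal R_{n,k}\ge n^{-1/2-o(1)}$. If $\liminf k/\log n>0$, Theorem 5.1 gives a polynomial rate.

Conversely, along a subsequence on which $k/\log n$ is bounded, the exponent in Theorem 5.3(a) stays below $1/2$ by a fixed margin. Along a subsequence on which $k/\log n\to0$, it tends to zero. This proves parts 1 and 2. Part 3 follows from Theorem 5.3(b). ∎
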